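# AdaCap with Learned Features: What Permuted Labels Certify at Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaCap trains a network with a closed-form Tikhonov output layer and a loss (MLR) that penalizes the fit of permuted labels. Its hidden features are fitted to the true labels only, so it is unclear whether permuted labels still measure memorization. We answer this question for regression on a fixed design of $n$ points in dimension $d$. Let $D\asymp d\log(en/d)$. With one hidden ReLU layer they do, up to a factor $D$, **uniformly over all widths and all weights**. With two wide hidden layers they do not. We then put a weight on the permuted term and study the global minimizers of the loss. Weights much smaller than $d$ lead to memorization of arbitrary labels. With the best fixed weight, the worst-case error for learning a single neuron is of **exact order $(D/n)^{2/3}$**. Keeping the Tikhonov penalty inside the loss restores the rate $D/n$ and adapts to the unknown number of neurons.

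## 1. Introduction

Fitting random labels is a standard way to measure the capacity of a model. Lounici, Meziani and Riu (2021, 2022) turned it into a training scheme, AdaCap, which Belucci et al. (2025) evaluated further. The output layer is a Ridge regression on the last hidden layer, with hat matrix $H$, called the **Tikhonov operator**. The hidden weights minimize the **MLR loss**, the train error on the true labels minus the train error on permuted labels.

The theorem supporting this scheme concerns fixed features and one Ridge parameter. During training, however, $H$ depends on the labels through arbitrarily many weights. A single feature equal to the label vector would interpolate the train set while fitting almost none of the permuted labels. **Do permuted labels still detect memorization once the features are learned?**

The answer depends on depth. Two wide hidden layers can build the feature just described. For one hidden layer, we prove that $\operatorname{tr}H$ controls both the noise that is fitted and the gap between train error and prediction error (Theorem 2.1). About $d$ permutations, up to logarithms, measure $\operatorname{tr}H$ for all networks at once (Proposition 2.2). The gap contains a term with exponent $2/3$, which determines the exact rate of MLR training (Theorems 3.2 and 3.3). A small change to the loss removes this term (Theorem 4.1).

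Risk bounds for shallow networks usually count neurons (Barron, 1994) or bound the weights (Bartlett, 1998; Bach, 2017). Closer to our work, Suzuki et al. (2020) use the degrees of freedom of the hidden layers. Their bounds cover deep networks and random designs, but need bounded weights. Kharel et al. (2026) bound the expected gap on a fixed design through an effective dimension built from the Jacobian and the Hessian, for local minimizers whose predictions depend regularly on the labels. Our bound involves neither the width nor any norm, and holds for every training algorithm.

The selection of a linear smoother is well understood for finite lists and ordered families (Arlot & Bach, 2009; Bellec & Yang, 2020). Baraud et al. (2014) treat general families with a different criterion, based on approximating subspaces. Tibshirani & Knight (1999) also permute the responses, but rerun the whole selection procedure on each permutation, which AdaCap does not do. Estimating a trace with random vectors goes back to Girard (1989); see Saibaba & Ipsen (2025) for parametric families of matrices.

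Our proofs start from a known identity: a Ridge hat matrix is the mean of a projection onto columns drawn from a determinantal process (Dereziński et al., 2020; Mutný et al., 2020). Mariet & Sra (2016) used such sampling to prune neurons. We combine the identity with the union bounds of Gaussian model selection (Foster & George, 1994; Birgé & Massart, 2001).

## 2. The MLR loss with learned features

**Setting.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ are fixed, with $n\ge d+1$. The labels are an arbitrary signal plus i.i.d. $\mathcal N(0,\sigma^2)$ noise. The intercept is not penalized, so all vectors of $\mathbb R^n$ are centered. After centering we write
$$Y=f+\xi .$$
A *neuron* is the centered version of a vector $(\mathrm{ReLU}(w^\top x_i+b))_{i\le n}$. A hidden layer is a matrix $A$ whose columns are neurons, and its Tikhonov operator is
$$H=A(A^\top A+\lambda I)^{-1}A^\top ,\qquad \lambda>0 .$$
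Let $\mathcal H$ be the closure of the set of these operators, over all widths, all weights and all $\lambda$. This set is compact. It contains $0$ and the orthogonal projection $P_S$ onto the span of any finite set $S$ of neurons. The train error and the prediction error are
$$L(H)=\|Y-HY\|^2,\qquad R(H)=\|HY-f\|^2 .$$
We set $D=(d+1)\log\frac{en}{d+1}$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Random permutations.** Let $Y_1,\dots,Y_T$ be permuted copies of $Y$. For a weight $\gamma\ge0$ and $p\in\{1,2\}$, define
$$\mathrm{MLR}_{\gamma,p}(H)=\|Y-HY\|^p-\frac\gamma T\sum_{t=1}^T\|Y_t-HY_t\|^p. \tag{1}$$
Lounici et al. (2022) take $\gamma=1$, with $p=2$ in their theorem and $p=1$ in their experiments. Put
$$s^2=\frac{\|Y\|^2}{n-1},\qquad M(H)=\frac1T\sum_{t=1}^T Y_t^\top HY_t .$$
Under a uniform permutation, $\mathbb E\,Y_tY_t^\top=s^2(I-\mathbf 1\mathbf 1^\top/n)$. Hence $\mathbb E\,M(H)=s^2\operatorname{tr}H$ for each fixed $H$.

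**Memorization is controlled by the trace.** Define $U(H)=8\sigma^2D\,(\operatorname{tr}H+1)$.

**Theorem 2.1.** *For every design and every signal, with probability at least $1-2n^{-2}$, the following hold simultaneously for all $H\in\mathcal H$ and $\varepsilon\in(0,1]$:*
$$\xi^\top H\xi\le U(H), \tag{2}$$
$$\big|L(H)-\|\xi\|^2-R(H)\big|\le\varepsilon R(H)+3U(H)+3\varepsilon^{-1/3}\big(U(H)\,\|f\|\big)^{2/3}. \tag{3}$$

The proof is in Appendix A.1. For fixed features, $\xi^\top H\xi$ has mean $\sigma^2\operatorname{tr}H$. By (2), learning the features costs a factor of order at most $D$, however many weights are trained.

The last term of (3) cannot be improved. On the design of Theorem 3.3, with $\|f\|^2=n\sigma^2$, some network has
$$\operatorname{tr}H\le2\qquad\text{and}\qquad L(H)\le\|\xi\|^2-c\,\sigma^2n^{1/3}D^{2/3} \tag{4}$$
with probability at least $0.95$ (Appendix B.4).

**How many permutations?** The permutations are drawn before training, so the features can adapt to them too. We call them *calibrated* if
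$$\tfrac12s^2\operatorname{tr}H\le M(H)\le\tfrac32s^2\operatorname{tr}H\qquad\text{for all }H\in\mathcal H. \tag{5}$$
The family of all $n!$ permutations is calibrated. Far fewer are enough.

**Proposition 2.2.** *Fix $Y\ne0$ and let $\kappa=\|Y\|_\infty^2/s^2$. If $T\ge C\kappa^2d\log n$, then $T$ independent uniform permutations are calibrated with probability at least $1-n^{-2}$.*

The proof is in Appendix A.4. If $\|f\|_\infty=O(\sigma)$, then $\kappa=O(\log n)$ with high probability.

Conversely, $T\ge d$ is necessary when the centered inputs have rank $d$. A neuron with a large bias is linear on the sample. If $T<d$, some nonzero linear neuron is orthogonal to every $Y_t$, and the projection onto it violates (5).

## 3. Training the hidden layer with the MLR loss

In this section $\widehat H$ is any minimizer of (1) over $\mathcal H$. All three results hold for $p=1$ and for $p=2$. They are proved in Appendix B.

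**Small weights lead to memorization.** The inputs are in general position if no affine hyperplane contains more than $d$ of them.

**Proposition 3.1.** *Assume general position. For every $Y\ne0$ and every number $T\ge1$ of uniform permutations,*
$$\mathbb E\left(\frac{\|Y-\widehat HY\|}{\|Y\|}\right)^p\le\frac{8\gamma}{d},$$
*where the expectation is over the permutations.*

With $\gamma=1$ and $d$ large, a global minimizer therefore nearly interpolates any labels, including pure noise.

**Large weights prevent it.** We assume that the Signal-to-Noise Ratio $\|f\|^2/(n\sigma^2)$ is at most $1$. This includes the regime considered by Lounici et al. (2022).

**Theorem 3.2.** *Let $\|f\|^2\le n\sigma^2$ and $\gamma\ge768D$. With probability at least $1-Cn^{-2}$, for every calibrated family of permutations,*
$$R(\widehat H)\le C\min_{H\in\mathcal H}\Big\{R(H)+\gamma\sigma^2(\operatorname{tr}H+1)\Big\}+C\,\frac{D^2}{\gamma^2}\,\|f\|^2. \tag{6}$$
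*In particular, if $f$ lies in the span of $k$ neurons, $1\le k\le n/D$, then $\gamma=768(nD^2/k)^{1/3}$ gives*
$$\frac{R(\widehat H)}n\le C\sigma^2\Big(\frac{kD}n\Big)^{2/3}.$$

For pure noise and $\gamma=768D$, inequality (6) gives $\|\widehat HY\|^2\le C\sigma^2D$. The weight at which memorization stops is thus of order $d$, up to one logarithm.

**The exponent $2/3$ is exact.**

**Theorem 3.3.** *Let $d\ge4$ and $n\ge Cd$. There is a design with the following property. For every non-random $\gamma\ge0$, there is a single neuron $f$ with $\|f\|^2\le n\sigma^2$ such that, with probability at least $0.9$, for every calibrated family and every minimizer,*
$$\frac{R(\widehat H)}n\ge c\,\sigma^2\Big(\frac Dn\Big)^{2/3}.$$

For $k=1$ the two bounds agree up to constants, including the logarithm.

**Comments.**

- *Where the exponent comes from.* The network can split the true neuron into many near copies, each carrying a few noise values. Their sum reproduces both the signal and these values. Their differences are so small that they barely increase $\operatorname{tr}H$. The price is a slight shrinkage of the signal, which the train error charges only to second order. A weight large enough to stop this also erases weak signals.

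- *Two hidden layers.* Suppose the inputs are distinct and both widths are unrestricted. A second-layer unit with a large bias can then output any centered vector. So $\mathcal H$ is replaced by all operators $0\preceq H\preceq I$ on centered vectors, and **the minimization of (1) no longer involves the inputs**. For $p=2$ and all $n!$ permutations, the loss equals $\operatorname{tr}[(2H-H^2)(\gamma s^2I-YY^\top)]$ plus a constant. Its minimizers interpolate $Y$ if $\gamma<n-1$ and vanish if $\gamma>n-1$.

- *Other features.* The proof of Theorem 2.1 uses only that the possible columns of $A$ lie in $e^D$ subspaces of dimension at most $D$, with $D\ge2$. The failure probability is then $2e^{-D}$. For instance, the theorem covers Ridge regression with a free penalty on each of $N$ features, with $D=\max(2,\log N)$, even if $N\gg n$.

## 4. The penalized MLR loss

We replace each train error in (1) by the value of the Ridge objective,
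$$y^\top(I-H)y=\min_\beta\big\{\|y-A\beta\|^2+\lambda\|\beta\|^2\big\},$$
which requires no additional matrix inversion. The new loss is
$$\mathrm{MLR}^{\mathrm{pen}}_\gamma(H)=Y^\top(I-H)Y-\frac\gamma T\sum_{t=1}^TY_t^\top(I-H)Y_t. \tag{7}$$
Shrinkage of the signal is now charged to first order. Meanti et al. (2022) also combine a Ridge objective with a trace penalty, to tune Nyström estimators.

**Theorem 4.1.** *Let $f$ be arbitrary and $\gamma\ge64D$. With probability at least $1-Cn^{-2}$, for every calibrated family, every minimizer $\widehat H$ of (7) over $\mathcal H$ satisfies*
$$R(\widehat H)\le\min_{H\in\mathcal H}\Big\{4f^\top(I-H)f+5\gamma s^2(\operatorname{tr}H+1)\Big\}\le\inf_S\Big\{4\|f-P_Sf\|^2+5\gamma s^2(|S|+1)\Big\},$$
*where $S$ ranges over finite sets of neurons.*

The proof is in Appendix C. If $f$ lies in the span of $k\ge1$ neurons and $\|f\|^2\le n\sigma^2$, the choice $\gamma=64D$ gives $R(\widehat H)/n\le C\sigma^2kD/n$. This choice depends on neither $k$ nor $\sigma$.

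The gain has a simple explanation. The loss (7) is affine in $H$, so by Lemma A.1 it is an average of the losses $\mathrm{MLR}_{\gamma,2}(P_S)$ of least squares subnetworks. It is therefore an exact smooth relaxation of the selection of a subset of neurons.

## 5. Conclusion

Permuted labels remain a valid measure of memorization for one learned hidden layer of any width. To use them for training, the number of permutations and their weight must both grow with the input dimension. Even then the MLR loss is limited to the rate $(D/n)^{2/3}$, while its penalized version reaches $D/n$.

All our results concern the prediction error at the observed inputs. Sections 3 and 4 describe global minimizers, so they do not contradict the gains reported for AdaCap with early stopping. Theorem 2.1 applies to every iterate. The lower bound uses a worst-case design and a weight fixed in advance. Data-driven weights and prediction at new inputs remain open.

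## A. The MLR loss with learned features

Positive multiples of neurons are neurons. The Tikhonov operators are therefore exactly the matrices $H=I-(I+K)^{-1}$, where $K=\sum_ja_j\phi_j\phi_j^\top$ is a finite sum with $a_j\ge0$ and neurons $\phi_j$. The inequalities of this appendix are continuous in $H$, so it suffices to prove them for such operators.

### A.1. Proof of Theorem 2.1

We use two lemmas, proved in Sections A.2 and A.3. The first is the determinantal identity cited in the introduction.

**Lemma A.1.** *For every Tikhonov operator $H$, there is a random set $S$ of linearly independent neurons, taking finitely many values, such that $H=\mathbb E_SP_S$. In particular $\operatorname{tr}H=\mathbb E_S|S|$.*

**Lemma A.2.** *With probability at least $1-2e^{-D}\ge1-2n^{-2}$, for every $k\ge0$ and every $v$ in the span of $f$ and of $k$ neurons,*
$$\langle\xi,v\rangle^2\le8\sigma^2D(k+1)\|v\|^2 .$$

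We work on the event of Lemma A.2, after which the argument is deterministic. Define
$$Z=\langle\xi,HY-f\rangle,\qquad V=f^\top(I-H)f+\xi^\top H\xi,\qquad B=\|f\|\big(\sqrt R+\sigma\sqrt{8D}\big),$$
omitting the argument $H$. Expanding the square gives
$$L-\|\xi\|^2=R-2Z. \tag{8}$$

Lemma A.2 with $v=P_S\xi$ gives $\|P_S\xi\|^2\le8\sigma^2D(|S|+1)$. Averaging over $S$ proves (2).

Since $\|P_SY-f\|^2=\|f-P_Sf\|^2+\|P_S\xi\|^2$, we have $V=\mathbb E_S\|P_SY-f\|^2$. Also $Z=\mathbb E_S\langle\xi,P_SY-f\rangle$. Jensen's inequality gives the first bound below. Lemma A.2 with $v=P_SY-f$, followed by Cauchy–Schwarz in $S$, gives the second:
$$R\le V,\qquad Z^2\le UV. \tag{9}$$

Direct expansion shows that
$$V=Z-\langle f,HY-f\rangle+\langle\xi,f\rangle .$$
By Lemma A.2 with $k=0$, it follows that $V\le|Z|+B$. Hence $Z^2\le U|Z|+UB$, and
$$|Z|\le U+\sqrt{UB}. \tag{10}$$
Finally $8\sigma^2D\le U$, so $\sqrt{UB}\le(U\|f\|)^{1/2}(R^{1/4}+U^{1/4})$. Young's inequality $ab\le\frac14a^4+\frac34b^{4/3}$ yields
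$$2|Z|\le\tfrac\varepsilon2R+\tfrac52U+3\varepsilon^{-1/3}(U\|f\|)^{2/3}.$$
Together with (8), this proves (3). ∎

### A.2. Proof of Lemma A.1

Rescale $A$ so that $\lambda=1$ and $K=AA^\top$. For a subset $S$ of the columns, put $w_S=\det(A_S^\top A_S)$, with $w_\emptyset=1$. The expansion in principal minors gives $\sum_Sw_S=\det(I+K)$.

Appending a column $y$ to $A_S$ multiplies its Gram determinant by $\|y-P_Sy\|^2$. The same expansion for the matrix $[A,y]$ therefore gives
$$\sum_Sw_S\,y^\top(I-P_S)y=\det(I+K+yy^\top)-\det(I+K)=\det(I+K)\,y^\top(I-H)y$$
for every $y$. Draw $S$ with probability proportional to $w_S$. Linearly dependent sets have probability zero. ∎

### A.3. Proof of Lemma A.2

By Sauer's lemma, there are at most $e^D$ activation patterns $\{i:w^\top x_i+b>0\}$. Neurons with a given pattern lie in a subspace of dimension at most $d+1\le D$. For each $k$, the vectors $v$ thus lie in at most $e^{kD}$ fixed subspaces of dimension at most $kD+1$.

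By Gaussian concentration, the projection of $\xi$ onto one such subspace has norm at most $\sigma(\sqrt{kD+1}+\sqrt{2t})$ with probability at least $1-e^{-t}$. Take $t=kD+k+D$. As $D\ge2$, the square of this bound is at most
$$\sigma^2(6kD+4k+4D+2)\le8\sigma^2D(k+1).$$
The total failure probability is at most $e^{-D}\sum_{k\ge0}e^{-k}\le2e^{-D}$, and $D\ge2\log(en/2)\ge2\log n$. ∎

### A.4. Proof of Proposition 2.2

Condition (5) is linear in $H$. By Lemma A.1, it suffices to prove it for projections $P$ onto the span of $k$ linearly independent neurons, $1\le k<n$.

**One projection.** We use Theorem 3.1 of Adamczak et al. (2016), in rescaled form: if $\varphi$ is convex and $1$-Lipschitz, then $X=\varphi(Y_t)$ satisfies
$$\mathbb P(|X-\mathbb EX|\ge z)\le2\exp(-cz^2/\|Y\|_\infty^2).$$
Take $X=\|PY_t\|$, so that $\mathbb EX^2=ks^2$. Write
$$X^2-ks^2=\big[(X-\mathbb EX)^2-\operatorname{Var}X\big]+2(\mathbb EX)(X-\mathbb EX).$$
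The first term is centered with sub-exponential norm at most $C\kappa s^2$. The second is centered with sub-Gaussian norm at most $Cs^2\sqrt{\kappa k}$. Since $\kappa\ge1/2$, the inequalities of Bernstein and Hoeffding give
$$\mathbb P\big(|M(P)-ks^2|>ks^2/4\big)\le4\exp(-cTk/\kappa^2). \tag{11}$$

**A net.** Fix the $k$ activation patterns. Then $A$ is linear in $r=k(d+1)$ parameters. Each entry of $P=A(A^\top A)^{-1}A^\top$ is a ratio of polynomials of degree at most $2k$, with positive denominator $\det(A^\top A)$.

Compare each entry with every multiple of $1/(4n^2)$ in $[-1,1]$. The outcomes are the signs of $N=n^2(8n^2+1)$ polynomials of degree at most $2k$. Warren's bound states that $N\ge r$ polynomials of degree at most $g$ in $r$ variables have at most $(8egN/r)^r$ sign vectors in $\{-1,0,1\}^N$ (Goldberg & Jerrum, 1995).

Keep one projection for each choice of patterns and each sign vector that occurs. This gives at most $\exp(Ckd\log n)$ projections of rank $k$. Every $P$ is within $1/(4n^2)$ entrywise of a retained $P'$, hence within $1/(4n)$ in operator norm. Therefore
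$$|M(P)-M(P')|\le\|Y\|^2/(4n)\le s^2/4 .$$
A union bound of (11) over these nets and over $k$ concludes the proof. ∎

## B. Training the hidden layer with the MLR loss

Since $\|Y_t\|=\|Y\|$, the loss (1) equals $\|Y-HY\|^p+\mathrm{pen}_p(H)$ up to a constant, where
$$\mathrm{pen}_2(H)=\frac\gamma T\sum_tY_t^\top(2H-H^2)Y_t,\qquad\mathrm{pen}_1(H)=\frac\gamma T\sum_t\frac{Y_t^\top(2H-H^2)Y_t}{\|Y\|+\|Y_t-HY_t\|}.$$
As $H\preceq2H-H^2\preceq2H$, we have
$$\gamma M\le\mathrm{pen}_2\le2\gamma M,\qquad\frac{\gamma M}{2\|Y\|}\le\mathrm{pen}_1\le\frac{2\gamma M}{\|Y\|}. \tag{12}$$
A hat denotes evaluation at $\widehat H$, and $\widehat k=\operatorname{tr}\widehat H$.

### B.1. Proof of Proposition 3.1

For inputs in general position, any real labels are interpolated by a network of $4\lceil n/d\rceil$ ReLU units (Bubeck et al., 2020, Proposition 4). Hence some projection $P\in\mathcal H$, chosen independently of the permutations, has $PY=Y$ and rank at most $4\lceil n/d\rceil\le8(n-1)/d$. Penalties are nonnegative and $2P-P^2=P$, so
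$$\|Y-\widehat HY\|^p\le\mathrm{pen}_p(P)\le\gamma\|Y\|^{p-2}M(P).$$
It remains to use $\mathbb E\,M(P)=s^2\operatorname{tr}P\le8\|Y\|^2/d$. ∎

### B.2. Proof of Theorem 3.2

Let $\Omega$ be the event that the conclusion of Lemma A.2 holds and that $\|\xi\|^2$ and $\|Y\|^2$ both lie in $[n\sigma^2/2,\,3n\sigma^2]$. Then $\mathbb P(\Omega)\ge1-Cn^{-2}$. On $\Omega$ we have $\sigma^2/2\le s^2\le6\sigma^2$.

**Comparison with a competitor.** On $\Omega$, for every $\gamma\ge0$ and every $H\in\mathcal H$ with $L(H)\ge\|Y\|^2/16$,
$$\widehat L+\tfrac1{32}\gamma\sigma^2\,\widehat k\le L(H)+36\gamma\sigma^2\operatorname{tr}H. \tag{13}$$
For $p=2$, this follows from minimality, (12) and (5). For $p=1$, first multiply the inequality expressing minimality by $\widehat L^{1/2}+L(H)^{1/2}$, which lies in $[\|Y\|/4,\,2\|Y\|]$. Then (12) and (5) give
$$\widehat L+\gamma s^2\widehat k/16\le L(H)+6\gamma s^2\operatorname{tr}H,$$
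which implies (13).

**Absorbing the noise.** Let $\alpha=\gamma/(768D)\ge1$. By (10), at every point of $\mathcal H$,
$$2|Z|\le3\alpha U+B/\alpha=\tfrac1{32}\gamma\sigma^2(\operatorname{tr}H+1)+B/\alpha. \tag{14}$$
Applying (8) and (14) at $\widehat H$ in (13), we get
$$\widehat R-\widehat B/\alpha\le L(H)-\|\xi\|^2+36\gamma\sigma^2(\operatorname{tr}H+1). \tag{15}$$
Now apply (8) and (14) at $H$, and use $B/\alpha\le R/2+4\sigma^2D+\|f\|^2/\alpha^2$ at both points. This gives
$$\tfrac12\widehat R\le\tfrac32R(H)+37\gamma\sigma^2(\operatorname{tr}H+1)+8\sigma^2D+2\|f\|^2/\alpha^2 .$$

If instead $L(H)<\|Y\|^2/16$, then $R(H)^{1/2}\ge\|\xi\|-\|Y\|/4\ge\sigma\sqrt n/4$, whereas $\widehat R^{1/2}\le\|Y\|+\|f\|\le3\sigma\sqrt n$. So (6) holds in both cases.

For the last statement, take $H=P_S$ with $f$ in the span of $S$. By (2), $R(H)=\|P_S\xi\|^2\le8\sigma^2D(k+1)$. ∎

### B.3. Proof of Theorem 3.3

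Put $\nu=n/d$ and $\Lambda=\log\nu$, so that $D\asymp d\Lambda$. Throughout, $\nu$ exceeds a sufficiently large absolute constant.

**The design.** Let $q=\lfloor(d-1)/3\rfloor\in[d/6,d/3]$. Form groups $I_1,\dots,I_q$ of $n_1=\lfloor n/(2q)\rfloor\in[\nu,3\nu]$ samples each. Let $I_0$ contain the remaining samples.

One input coordinate is the indicator $\iota_0$ of $I_0$. Each group $I_l$, $l\ge1$, has three coordinates. The first is its indicator $\iota_l$. The other two form a vector $z_l\in\mathbb R^2$, which takes distinct values of the unit circle on $I_l$ and vanishes elsewhere. Unused coordinates are zero.

Choose one sample $i_l\in I_l$ for each $l\ge1$, and numbers $a,v_1,\dots,v_q\ge0$. For large $\rho$, the ReLU unit with pre-activation
$$a\,\iota_0+\sum_{l=1}^q\big[(v_l-\rho)\iota_l+\rho\,\langle z_l(i_l),z_l\rangle\big]$$
takes on the sample the values
$$a\mathbf 1_{I_0}+\sum_{l=1}^qv_l\,e_{i_l}, \tag{16}$$
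where $(e_i)$ is the standard basis of $\mathbb R^n$. Let $u$ be the neuron obtained by centering and normalizing $\mathbf 1_{I_0}$. The next lemma is proved in Section B.4.

**Lemma B.1.** *Let $f=\sigma\sqrt n\,u$. Let $\ell$ be an integer with $C\le\ell\le\nu$, and set $\tau=(\log\ell)/\ell$. With probability at least $0.95$, some $H\in\mathcal H$ satisfies*
$$\frac{\|Y\|^2}{16}\le L(H)\le\|\xi\|^2-c\,n\sigma^2\tau,\qquad\operatorname{tr}H\le1+C\,\frac\nu\ell\sqrt\tau .$$

Set $h_*=\delta\nu^{1/3}\Lambda^{2/3}$, where $\delta$ is a small absolute constant fixed below. We work on $\Omega$, and also on the event of Lemma B.1 when it is used. Together they have probability at least $0.9$.

**Weights $\gamma\le dh_*$.** Take $f=\sigma\sqrt n\,u$ and define
$$h=\max(1,\gamma/d),\qquad\ell=\big\lceil C_1h^2/\log(eh)\big\rceil,$$
where $C_1\ge e$ is a large constant. Since $\log(eh)\le h\le h_*$, we have $C_1h\le\ell\le2C_1h_*^2\le\nu$. In particular $\log\ell\ge\log(eh)$, and so
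$$\ell\log\ell\ge C_1h^2,\qquad\tau\ge\frac{\log^2(eh)}{2C_1h^2}.$$
The function $h^3/\log^2(eh)$ increases on $[1,\infty)$, and $\log(eh_*)\ge\Lambda/4$ for large $\nu$. The operator of Lemma B.1 therefore satisfies
$$\frac{\gamma(\operatorname{tr}H+1)}{n\tau}\le\frac{2h}{\nu\tau}+\frac{Ch}{\sqrt{\ell\log\ell}}\le64C_1\delta^3+\frac C{\sqrt{C_1}} .$$
Choose $C_1$ large and then $\delta$ small. We obtain
$$L(H)-\|\xi\|^2+36\gamma\sigma^2(\operatorname{tr}H+1)\le-G,\qquad G=c\,n\sigma^2\,\frac{\log^2(eh)}{h^2}. \tag{17}$$

Suppose first that $\gamma<768D$, so that $h\le C\Lambda$. By (13), (8) and (17),
$$G\le2\widehat Z\le2\|\xi\|\widehat R^{1/2}.$$
Thus $\widehat R\ge c\,n\sigma^2\Lambda^{-4}$, which exceeds the required bound for large $\nu$.

Suppose next that $\gamma\ge768D$, so that $h=\gamma/d>e$. By (15) and (17), $\widehat B\ge\alpha G$. Since $\log^2(eh)/h$ decreases for $h\ge e$,
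$$\widehat R^{1/2}+\sigma\sqrt{8D}\ \ge\ c\,\sigma\sqrt n\,\frac{\log^2(eh)}{\Lambda h}\ \ge\ c\,\sigma\sqrt n\,\frac\Lambda{h_*}\ \ge\ c\,\sigma\sqrt n\Big(\frac\Lambda\nu\Big)^{1/3}.$$
The term $\sigma\sqrt{8D}$ is of order $\sigma\sqrt n(\Lambda/\nu)^{1/2}$, so it is at most half of the right side for large $\nu$. The bound follows because $\Lambda/\nu\asymp D/n$.

**Weights $\gamma>dh_*$.** Take $f=\sqrt F\,u$ with $F=dh_*\sigma^2/512$. Then $F\asymp n\sigma^2(D/n)^{2/3}$. For large $\nu$, we have $F\le n\sigma^2$ and $\omega:=\sigma^2D/F\le1/128$. By (2),
$$Y^\top\widehat HY\le2f^\top\widehat Hf+2\xi^\top\widehat H\xi\le F\big(2\widehat k+16\omega(\widehat k+1)\big).$$
On the other hand, (13) with $H=0$ gives
$$16F\,\widehat k\le\|Y\|^2-\widehat L\le2Y^\top\widehat HY .$$
Hence $12\widehat k\le32\omega(\widehat k+1)$, so $\widehat k\le4\omega$. It follows that
$$\|\widehat HY\|^2\le Y^\top\widehat HY\le32\omega F\le F/4,$$
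and therefore $\widehat R\ge F/4$. ∎

### B.4. Proof of Lemma B.1

**Marked samples.** Let $Q$ be the orthogonal projection onto $\{\mathbf 1,u\}^\perp$. The matrix $I-Q$ averages a vector separately over $I_0$ and over its complement, so its entries are nonnegative. Write
$$Y=\mu u+\zeta,\qquad\mu=\langle Y,u\rangle,\qquad\zeta=Q\xi .$$

In each of $I_1,\dots,I_q$, form $m=\lfloor n_1/\ell\rfloor\asymp\nu/\ell$ disjoint bins of size $\ell$. Put $\theta=\frac12\sigma\sqrt{\log\ell}$. Call a bin *good* if it contains a sample whose uncentered noise is at least $2\theta$, and mark one such sample in each good bin.

For large $\ell$, each bin is good with probability at least $0.99$. By Markov's inequality, at least half of the bins are good with probability at least $0.98$. As $n$ is large, the following also hold with probability at least $0.97$: the mean uncentered noise outside $I_0$ is at most $\theta$, and
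$$\mu\ge\sigma\sqrt n/2,\qquad\|\zeta\|^2\ge n\sigma^2/2,\qquad\|Y\|^2\le3n\sigma^2 .$$
We work on these events. Then $\zeta_i\ge\theta$ at every marked sample.

For $j\le m$, let $\psi_j$ equal $\theta$ at the marked samples of the $j$-th bins of the $q$ groups, and $0$ elsewhere. These vectors have disjoint supports, and $\langle\psi_j,\zeta\rangle\ge\|\psi_j\|^2$. Put $\Psi=\sum_j\psi_j$ and $W=\|\Psi\|^2$. Then
$$W\asymp mq\theta^2\asymp n\sigma^2\tau ,$$
and $W\le n\sigma^2/16$ for large $\ell$.

**The hidden layer.** Let $\eta=\sqrt W/(2\mu)\le1/4$, and define
$$\phi_j=\frac{(1-\eta)\mu}m\,u+Q\psi_j,\qquad r=Y-\sum_{j=1}^m\phi_j=\eta\mu u+\zeta-Q\Psi .$$
The vector $Q\psi_j$ is the centered version of $\psi_j$ minus $\langle\psi_j,u\rangle u$. Since $u$ is negative outside $I_0$, we have $\langle\psi_j,u\rangle\le0$. Thus $\phi_j$ is the centered version of a vector of the form (16), and is a neuron.

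Since $I-Q$ has nonnegative entries,
$$\langle\psi_j,Q\Psi\rangle\le\langle\psi_j,\Psi\rangle=\|\psi_j\|^2\le\langle\psi_j,\zeta\rangle .$$
Consequently
$$\langle\phi_j,r\rangle\ge\frac{\eta(1-\eta)\mu^2}m\ge\frac{\mu\sqrt W}{4m}>0 .$$
We may therefore set
$$K=\sum_{j=1}^m\frac{\phi_j\phi_j^\top}{\langle\phi_j,r\rangle},\qquad H=I-(I+K)^{-1}\in\mathcal H .$$
By construction $Kr=\sum_j\phi_j=Y-r$, which means $Y-HY=r$.

**Train error and trace.** Using $\langle\zeta,\Psi\rangle\ge W$, $\|Q\Psi\|^2\le W$ and $\|\zeta\|\le\|\xi\|$, we get
$$L(H)=\frac W4+\|\zeta-Q\Psi\|^2\le\|\xi\|^2-\frac{3W}4 .$$
In the other direction,
$$L(H)^{1/2}\ge\|\zeta\|-\sqrt W\ge\big(2^{-1/2}-\tfrac14\big)\sigma\sqrt n\ge\|Y\|/4 .$$
Finally, $H\mathbf 1=0$, $H\preceq I$ and $H\preceq K$, so
$$\operatorname{tr}H\le1+\operatorname{tr}(QKQ)=1+\sum_{j=1}^m\frac{\|Q\psi_j\|^2}{\langle\phi_j,r\rangle}\le1+\frac{4m\sqrt W}\mu\le1+C\,\frac\nu\ell\sqrt\tau .$$
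This proves the lemma. ∎

Taking $\ell=\lceil C_2\nu^{2/3}\Lambda^{1/3}\rceil$ with a large constant $C_2$ gives $\operatorname{tr}H\le2$ and $\tau\asymp(D/n)^{2/3}$, which is (4).

## C. The penalized MLR loss

### C.1. Proof of Theorem 4.1

We work on the event that the conclusion of Lemma A.2 holds and $s^2\ge\sigma^2/2$. Its probability is at least $1-Cn^{-2}$ for every $f$, because $\|f+\xi\|^2$ stochastically dominates $\|\xi\|^2$. Since $\gamma\ge64D$, on this event
$$U(H)\le\tfrac14\gamma s^2(\operatorname{tr}H+1)\qquad\text{for all }H\in\mathcal H. \tag{18}$$

Expanding gives $Y^\top(I-H)Y=\|\xi\|^2+V-2Z$. Hence (7) equals $V-2Z+\gamma M$ up to a constant. By (9), both $2|Z|\le V/2+2U$ and $2|Z|\le V+U$ hold. We use the first bound at $\widehat H$ and the second at $H$. Minimality and (5) give
$$\tfrac12\widehat V-2\widehat U+\tfrac12\gamma s^2\,\widehat k\le2V(H)+U(H)+\tfrac32\gamma s^2\operatorname{tr}H .$$
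By (18), the left side is at least $\frac12\widehat V-\frac12\gamma s^2$. By (2), $V(H)\le f^\top(I-H)f+U(H)$. Using (18) once more,
$$\widehat R\le\widehat V\le4f^\top(I-H)f+\gamma s^2\big(\tfrac92\operatorname{tr}H+\tfrac52\big).$$
This proves the first inequality. The second follows by taking $H=P_S$. ∎
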